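# Limits of adaptive discretization for optimal experimental design with discontinuous constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the class of constraints can be enlarged in the convergence and termination theorems of Schmid, Seufert, Schwientek, Seidel and Küfer for adaptive discretization. Throughout, we assume a uniform version of their constraint qualification. Both theorems remain true when continuity of the sensitivity functions is replaced by boundedness and a combinatorial property called finite elasticity. For upper bounds on the weights of an arbitrary family of open regions that leaves three points uncovered, this property is necessary and sufficient. Even a single convex constraint with a bounded, separately continuous sensitivity function can confine the algorithm to arbitrarily inefficient designs. For pure region constraints of finite height $h$, we prove an iteration bound that is independent of the number of constraints and is attained on finite projective spaces. For one-parameter models with information in $[1,2]$ and feasibility margin $1/2$, the worst-case iteration count of the general algorithm has exact order $\varepsilon^{-(h+1)}$.

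## 1 Introduction

Experimental plans are often subject to quotas. Only so many experiments may use a given apparatus, exceed a given temperature, or fall into a given time window. If a design is a probability measure $\xi$ on the design space $X$, such quotas take the form
$$\xi(U)\le b_U\qquad(U\in\mathcal U)\tag{1.1}$$
for a family $\mathcal U$ of open regions. The sensitivity functions of these constraints are generally discontinuous, which puts them outside the scope of the constrained-design algorithms in [3, 5, 10].

Schmid, Seufert, Schwientek, Seidel and Küfer [15] recently extended the adaptive discretization algorithms of [14, 17] to constrained problems. Their algorithm computes a saddle point on a finite subset of $X$ and then adds a point at which the sensitivity function of the Lagrangian is small. The *special* algorithm adds an approximate minimizer, and the *general* algorithm adds any violator of an $\varepsilon$-optimality condition. They prove convergence of the former and finite termination of the latter.

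Their theorems allow finitely many constraints, each of which is affine or has a jointly continuous sensitivity function. So (1.1) is covered when $\mathcal U$ is finite. The bound constraints of [4, 12], where all Borel sets are constrained, lie at the other extreme.

In the present paper, we locate the point between these extremes at which the theorems of [15] stop being true. The obstruction is a *chain*: points $x_0,x_1,\dots$ and regions $U_1,U_2,\dots\in\mathcal U$ with
$$x_0,\dots,x_{l-1}\in U_l\qquad\text{and}\qquad x_l\notin U_l\qquad(l\ge1).\tag{1.2}$$
All our results assume the constraint qualification of [15], with a feasibility margin that is uniform over the constraints.

Our first result is a characterization. Suppose that $\mathcal U$ leaves at least three points of $X$ uncovered. Then the theorems of [15] extend to all problems with the additional constraints (1.1) if and only if $\mathcal U$ has no infinite chain (Theorem 4.3). The sufficiency part also holds for convex constraints and needs no continuity of the sensitivity functions (Theorem 4.1). On the other hand, joint continuity in [15] cannot be weakened to separate continuity and boundedness, even for a single constraint (Theorem 4.4).

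Our second result is quantitative and concerns problems whose only constraints are (1.1). Suppose that chains outside the initial discretization have length at most $h$. On each set where the sensitivity of the criterion is nearly constant, the general algorithm then adds at most
$$1+R+\dots+R^h\tag{1.3}$$
points, where $R$ is of order $1/\varepsilon$ (Theorem 4.5). On suitable problems built from projective spaces, every run with exact saddle points attains the integer part of (1.3), whichever violators it selects (Theorem 4.6). For normalized one-parameter models, we obtain the exact worst-case order $\varepsilon^{-(h+1)}$ (Corollary 4.7).

Our third result shows how much a different algorithm can gain for the constraints (1.1). Call an infinite chain a *ladder* if, in addition, $x_k\notin U_l$ for all $k>l$. If $\mathcal U$ has no ladder, an alternating version of the algorithm terminates. If it has a ladder and leaves two points uncovered, there is a problem that defeats every method that collects exact sensitivity minimizers for finitely supported multipliers (Theorem 4.9).

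Several of our combinatorial tools come from learning theory and game theory, and Section 3.3 describes what is borrowed. Section 5 illustrates the results with qualitative factors, exceedance constraints and a divergence constraint.

## 2 Setting and preliminaries

In this section, we fix the class of design problems and prove the combinatorial facts needed later.

### 2.1 Design problems with region constraints

Let $X$ be a compact metric space, and let $\Xi(X)$ be the compact space of its probability measures with the weak topology. We consider the problem
$$\min_{\xi\in\Xi(X)}\Psi_0(\xi)\quad\text{s.t.}\quad\Psi_i(\xi)\le0\ \ (i\in I_{\rm ineq}\cup\mathcal U),\qquad\Psi_i(\xi)=0\ \ (i\in I_{\rm eq}).\tag{2.1}$$
Here $I_{\rm ineq}$ and $I_{\rm eq}$ are finite, $\mathcal U$ is an arbitrary family of open sets, and $\Psi_U(\xi):=\xi(U)-b_U$. If $I_{\rm ineq}=I_{\rm eq}=\emptyset$, we call (2.1) a *region problem*. A point is *uncovered* if it lies in no member of $\mathcal U$.

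As in [15], we say that $\Psi_i$ has the *sensitivity function* $\psi_i$ if
$$\lim_{\alpha\searrow0}\frac{\Psi_i(\xi+\alpha(\eta-\xi))-\Psi_i(\xi)}{\alpha}=\int_X\psi_i(\xi,x)\,d\eta(x)\in\mathbb R$$
for all $\xi\in\operatorname{dom}\Psi_i$ and $\eta\in\Xi(X)$. In particular, $\int\psi_i(\xi,\cdot)\,d\xi=0$. Each $\Psi_U$ is lower semicontinuous and has the sensitivity function $\psi_U(\xi,x)=1_U(x)-\xi(U)$.

**Condition 2.1.**

(i) For $i\in\{0\}\cup I_{\rm ineq}$, the function $\Psi_i:\Xi(X)\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous and has a sensitivity function. For $i\in I_{\rm eq}$, we have $\Psi_i(\xi)=\int g_i\,d\xi$ with $g_i$ continuous.

(ii) There are a finite set $X^0\subset X$, a feasible design $\eta^0\in\Xi(X^0)$ and a margin $\sigma>0$ such that $\Psi_0(\eta^0)<\infty$ and $\Psi_i(\eta^0)\le-\sigma$ for all $i\in I_{\rm ineq}\cup\mathcal U$.

(iii) For every non-zero $v\in\mathbb R^{I_{\rm eq}}$, there is an $x\in X^0$ with $\sum_iv_ig_i(x)<0$.

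**Condition 2.2.** The function $\psi_0$ is jointly continuous. For $i\in I_{\rm ineq}$, either $\psi_i$ is jointly continuous or $\psi_i(\xi,x)=g_i(x)-\Psi_i(\xi)$ with $g_i$ bounded and measurable.

For $\mathcal U=\emptyset$, these two conditions are the hypotheses of [15, Theorems 4.5 and 4.6]. Under Condition 2.1, the set $\Xi_0$ of feasible designs with $\Psi_0(\xi)\le\Psi_0(\eta^0)$ is compact, and the optimal value $\Psi^*$ is finite and attained. We write
$$\mathcal S:=\{\psi_i(\xi,\cdot):\xi\in\Xi_0,\ i\in\{0\}\cup I_{\rm ineq}\}.$$

### 2.2 Chains and convex hulls

Let $\mathcal G$ be a class of real functions on $X$, and let $\gamma>0$. An *infinite $\gamma$-chain* consists of points $x_0,x_1,\dots$ and functions $g_1,g_2,\dots\in\mathcal G$ with
$$g_l(x_k)\ge g_l(x_l)+\gamma\qquad(k<l).$$
The class has *finite elasticity* if it has no infinite $\gamma$-chain for any $\gamma>0$. Chains are preserved when we pass to a subsequence or add a constant to each $g_l$.

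For the indicator functions of a family $\mathcal U$, finite elasticity means that there is no infinite chain (1.2). This is the notion introduced in [16, 11]. A finite chain with points $x_0,\dots,x_n$ has *length* $n$. The *height* of $\mathcal U$ on a set $Y$ is the supremum of the lengths of the chains whose points lie in $Y$.

We begin with a triangular version of Bergelson's intersectivity lemma [2].

**Lemma 2.3.** *For $l\ge1$, let $A_l$ be a random subset of $\{0,\dots,l-1\}$. Suppose that $\mathbb P(k\in A_l)\ge p>0$ for all $k<l$. Then there are indices $k_0<k_1<\cdots$ such that*
$$\mathbb P\big(\{k_0,\dots,k_{j-1}\}\subset A_{k_j}\big)>0\qquad(j\ge1).$$

*Proof.* Regard the law $Q_l$ of $A_l$ as a measure on the compact metrizable space $\{0,1\}^{\mathbb N_0}$. Along some infinite set $L$ of indices, these laws converge weakly to a law $Q$. Cylinder sets are both open and closed, so their probabilities converge. In particular, $Q(\{A:k\in A\})\ge p$ for every $k$.

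By the reverse Fatou lemma, the sets $A$ for which $A\cap L$ is infinite have $Q$-measure at least $p$. Choose such a set $A^*$ in the support of $Q$. For finite $F\subset A^*$, the cylinder $\{A:F\subset A\}$ is a neighborhood of $A^*$. It therefore has positive $Q$-measure, and hence positive $Q_l$-measure for all large $l\in L$. So the $k_j$ can be chosen recursively in $A^*\cap L$. ∎

**Lemma 2.4.** *The following classes have finite elasticity:*

*(i) the convex hull of a uniformly bounded class of finite elasticity;*

*(ii) a finite union of classes of finite elasticity;*

*(iii) a class of bounded functions that is totally bounded in the supremum norm.*

*Proof.* (i) Let $|g|\le B$ for all $g\in\mathcal G$, and let $(x_k)$, $(f_l)$ be an infinite $\gamma$-chain of $\operatorname{conv}\mathcal G$. Write $f_l=\mathbb E\,G_l$, where $G_l$ is a random element of $\mathcal G$ taking finitely many values. Put
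$$A_l:=\{k<l:G_l(x_k)-G_l(x_l)\ge\gamma/2\}.$$
Then $\gamma\le\gamma/2+2B\,\mathbb P(k\in A_l)$ for $k<l$. Lemma 2.3 yields an infinite $\gamma/2$-chain of $\mathcal G$.

(ii) Infinitely many functions of an infinite chain would lie in the same class.

(iii) Given an infinite $\gamma$-chain, pass to a subsequence whose functions are all within $\gamma/2$ of each other. Then
$$g_{l+1}(x_{l+1})\le g_{l+1}(x_l)-\gamma\le g_l(x_l)-\gamma/2\qquad(l\ge1),$$
which contradicts uniform boundedness. ∎

The following condition will replace Condition 2.2.

**Condition 2.5.** The class $\mathcal S$ is uniformly bounded, and both $\mathcal S$ and $\mathcal U$ have finite elasticity.

**Lemma 2.6.** *If Conditions 2.1 and 2.2 hold and $\mathcal U$ has finite elasticity, then Condition 2.5 holds.*

*Proof.* A jointly continuous $\psi_i$ is uniformly continuous on $\Xi_0\times X$, so $\{\psi_i(\xi,\cdot):\xi\in\Xi_0\}$ is compact in $C(X)$. If $\psi_i=g_i-\Psi_i$, then $\Psi_i(\xi)=\int g_i\,d\xi$ on $\Xi_0$, so these functions differ from $g_i$ by bounded constants. Hence $\mathcal S$ is totally bounded, and Lemma 2.4(iii) applies. ∎

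## 3 Adaptive discretization algorithm

In this section, we recall the algorithm of [15] and record its basic properties. With infinitely many regions, an exact saddle point with a finitely supported multiplier need not exist. We therefore allow a tolerance $\zeta_k$ in the complementarity condition.

**Algorithm 3.1.** The input consists of $X^0$ and tolerances $\varepsilon\ge0$, $\delta_k>0$, $\zeta_k\in[0,1]$. For $k=0,1,\dots$, perform the following steps.

1. Compute a solution $\xi^k$ of (2.1) with $X$ replaced by $X^k$, and a finitely supported multiplier $\lambda^k$ that is non-negative on $I_{\rm ineq}\cup\mathcal U$. With $\psi^k:=\psi_0(\xi^k,\cdot)+\sum_i\lambda_i^k\psi_i(\xi^k,\cdot)$, they must satisfy
$$\psi^k\ge0\ \text{ on }X^k\qquad\text{and}\qquad\sum_i\lambda_i^k\Psi_i(\xi^k)\ge-\zeta_k.\tag{3.1}$$
2. Use any finite search routine to look for a point $x^k$ with $\psi^k(x^k)<-\varepsilon$. If none is found, compute $x^k$ with $\psi^k(x^k)\le\inf_X\psi^k+\delta_k$, and terminate if $\psi^k(x^k)-\delta_k\ge-\varepsilon$. Unless the algorithm has terminated, set $X^{k+1}:=X^k\cup\{x^k\}$.

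For $\zeta_k=0$, Step 1 computes an exact saddle point, and this is the general algorithm of [15]. The special algorithm is the case with $\varepsilon=0$ and no search. All the runs that we construct in our lower bounds use exact saddle points.

### 3.1 Well-definedness

**Lemma 3.2.** *Suppose that Condition 2.1 holds and $\mathcal S$ is uniformly bounded. If $\zeta_k>0$ or $\mathcal U$ is finite, then iteration $k$ can be carried out.*

*Proof.* Replace all regions with the same trace $S=U\cap X^k$ by the single constraint $\xi(S)\le b_S$, where $b_S$ is the infimum of their bounds. This leaves finitely many constraints, preserves the feasible set in $\Xi(X^k)$, and keeps the margin $\sigma$. A solution $\xi^k$ exists by compactness.

Let $v(u)$ be the optimal value on $X^k$ when the right-hand sides $0$ in (2.1) are replaced by $u_i$. The function $v$ is convex and bounded below. For small $\alpha>0$, all designs $(1-\alpha)\eta^0+\alpha\eta$ with $\eta\in\Xi(X^0)$ have a finite criterion value and satisfy the inequalities with margin $\sigma/2$. By Condition 2.1(iii), their equality-constraint values fill a neighborhood of $0$. So $v$ is finite near $0$ and has a subgradient $-\lambda$ there.

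Since $v$ is non-increasing in the inequality components of $u$, the corresponding entries of $\lambda$ are non-negative. Moreover, $\Psi_0+\sum_i\lambda_i\Psi_i\ge v(0)$ at every design in $\Xi(X^k)$ with finite function values. Evaluating at $\xi^k$ gives complementarity, and differentiating towards $\delta_x$ for $x\in X^k$ gives the first part of (3.1).

Finally, assign the multiplier of each trace $S$ to a region with that trace whose bound is sufficiently close to $b_S$, or equal to it if $\mathcal U$ is finite. This gives (3.1). Step 2 is possible because $\psi^k$ is bounded. ∎

Convexity and (3.1) imply
$$\Psi_0(\eta)+\sum_i\lambda_i^k\Psi_i(\eta)\ge\Psi_0(\xi^k)-\zeta_k+\int\psi^k\,d\eta\tag{3.2}$$
for every design $\eta$ with finite function values.

**Lemma 3.3.** *Under Condition 2.1,*
$$\Psi_0(\xi^k)-\Psi^*\le\zeta_k-\inf_X\psi^k\qquad\text{and}\qquad\sum_{i\in I_{\rm ineq}\cup\mathcal U}\lambda_i^k\le\frac{\Psi_0(\eta^0)-\Psi^*+\zeta_k}{\sigma}.$$
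*If $\mathcal S$ is uniformly bounded, then the equality multipliers are also bounded uniformly in $k$.*

*Proof.* The two estimates follow by inserting an optimal design and $\eta^0$, respectively, into (3.2). Since $\xi^k\in\Xi_0$, the second estimate and (3.1) give $\sum_{i\in I_{\rm eq}}\lambda_i^kg_i\ge-C$ on $X^0$, with $C$ independent of $k$. By Condition 2.1(iii) and compactness of the unit sphere, there is a $c>0$ with $\min_{X^0}\sum_iv_ig_i\le-c|v|$ for all $v$. So the equality multipliers have norm at most $C/c$. ∎

### 3.2 One-parameter models

Our counterexamples use the D-criterion for the model $f(x,\theta)=\theta\sqrt{m(x)}$, where $m\ge0$ is continuous. Thus
$$\Psi_0(\xi)=-\log M(\xi),\qquad M(\xi):=\int m\,d\xi,\qquad\psi_0(\xi,x)=1-\frac{m(x)}{M(\xi)}.$$
We call these *one-parameter problems*. The *efficiency* of a feasible design is $M(\xi)/M^*$, where $M^*$ is the largest feasible value of $M$.

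In a one-parameter region problem, we associate with $t\in\mathbb R$ and a finitely supported $\mu\ge0$ the function
$$s:=t+\sum_U\mu_U1_U-m.\tag{3.3}$$

**Lemma 3.4.** *Let $\xi\in\Xi(X^k)$ be feasible with $M(\xi)>0$, and let $s\ge0$ on $X^k$. Then*
$$M(\xi)\le t+\sum_U\mu_Ub_U.$$
*The exact saddle points in iteration $k$ correspond precisely to the triples $(\xi,t,\mu)$ for which equality holds. The correspondence is $\xi^k=\xi$, $\lambda^k=\mu/M(\xi)$ and $\psi^k=s/M(\xi)$.*

*Proof.* The difference of the two sides equals $\int s\,d\xi+\sum_U\mu_U(b_U-\xi(U))$, and both terms are non-negative. The first vanishes exactly when $t=M(\xi)-\sum_U\mu_U\xi(U)$, that is, when $s/M(\xi)$ is the sensitivity function of the Lagrangian. The second vanishes exactly when complementarity holds. ∎

### 3.3 Comparison with known results

The closest results are the two theorems of [15]. Their proofs extract convergent subsequences of designs, multipliers and sensitivity values. They give sufficient conditions and no iteration bound. We keep their observation that later sensitivity functions are non-negative at earlier points, and replace the compactness argument by Lemma 2.4.

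Finite elasticity originates in inductive inference [16, 11]. Up to a shift by one, the height is the eluder dimension [13, 7] of the indicator functions relative to the constant function $1$.

Ladders are the pattern behind Grothendieck's double-limit criterion [6]. Hanneke, Livni and Moran [8] showed that they are the only obstruction to the minimax theorem in 0/1 games of finite VC dimension. Assos, Attias, Dagan, Daskalakis and Fishelson [1] bounded the iterations of an alternating double oracle algorithm when finite ladders have bounded length. Algorithm 4.8 below adapts their alternation to design problems, and our analysis excludes only infinite ladders. The counting in the proof of Theorem 4.5 is a one-sided form of an induction that also appears in [1].

Lower bounds for column generation and double oracle methods in terms of the number of constraints or the size of the game are given in [9, 18]. The bounds below are stated in terms of the height, and the upper and lower bounds match.

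## 4 Convergence and termination results

In this section, we prove that finite elasticity is sufficient and, for region constraints, necessary. We then turn to iteration bounds and to other algorithms.

### 4.1 A sufficient condition

**Theorem 4.1.** *Suppose that Conditions 2.1 and 2.5 hold.*

*(i) If $\limsup_k\delta_k<\varepsilon$, then every run of Algorithm 3.1 terminates. The terminal design $\xi^k$ is $(\varepsilon+\zeta_k)$-optimal.*

*(ii) If $\delta_k\to0$ and $\zeta_k\to0$, then every run of the special algorithm either terminates at a $\zeta_k$-optimal design $\xi^k$ or satisfies $\Psi_0(\xi^k)\searrow\Psi^*$. In the latter case, all accumulation points of $(\xi^k)$ are optimal.*

*Proof.* As a first step, we show that in every run and for every $\gamma>0$,
$$\psi^k(x^k)\le-\gamma\quad\text{holds for only finitely many }k.\tag{4.1}$$
Let $\mathcal G$ consist of $\mathcal S$, all functions $\psi_U(\xi,\cdot)$, the functions $\pm g_i$ for $i\in I_{\rm eq}$, and $0$. By Lemma 2.4, $\operatorname{conv}\mathcal G$ has finite elasticity. By Lemma 3.3, there is a constant $C$ with $\psi^k/C\in\operatorname{conv}\mathcal G$ for all $k$. Also, $\psi^l(x^k)\ge0$ for $k<l$, because $x^k\in X^l$. So infinitely many indices as in (4.1) would form an infinite $\gamma/C$-chain of $\operatorname{conv}\mathcal G$, which is impossible.

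As a second step, we deduce the assertions. A non-terminating run has $\psi^k(x^k)<\delta_k-\varepsilon$ for all $k$. Under the hypothesis of (i), this contradicts (4.1). At termination we have $\inf\psi^k\ge-\varepsilon$, so Lemma 3.3 gives the stated accuracy in both (i) and (ii).

In a non-terminating run of the special algorithm, Lemma 3.3 gives
$$0\le\Psi_0(\xi^k)-\Psi^*\le\zeta_k+\delta_k-\psi^k(x^k).$$
By (4.1), the criterion values tend to $\Psi^*$. They decrease because $X^k\subset X^{k+1}$. Accumulation points are optimal because the feasible set is closed and $\Psi_0$ is lower semicontinuous. ∎

By Lemma 2.6, this theorem contains both theorems of [15].

### 4.2 Necessity

**Lemma 4.2.** *Suppose that $\mathcal U$ leaves three points uncovered and has a chain of length $n\in\mathbb N\cup\{\infty\}$. Let $0<\kappa\le1/4$. Then there is a one-parameter region problem for $X$ and $\mathcal U$, with $0\le m\le1$ and $\sigma=\kappa/4$, that satisfies Conditions 2.1 and 2.2 and has the following property.*

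*For every $\varepsilon\le1$, some run without search, using exact saddle points and exact sensitivity minimizers, does not terminate in any iteration $k<n$. Its designs in these iterations have efficiency at most $2\kappa$.*

*Proof.* Let $(x_k)$, $(U_l)$ be the chain. Its points are pairwise distinct, and so are its regions. If $n=\infty$, pass to a subsequence along which $(x_k)$ converges. The closure $K$ of the set of chain points contains at most one uncovered point, namely the last point or the limit. So there are two uncovered points $o,y\notin K$.

By Tietze's theorem, there is a continuous $m:X\to[0,1]$ with $m=1$ on $K$, $m(o)=0$ and $m(y)=1/2$. Give $U_l$ the bound
$$b_l:=\kappa(1-2^{-l-1}),$$
and give all other regions the bound $2$. Let $X^0:=\{o,x_0\}$. The design $\eta^0$ with weight $\kappa/2$ at $x_0$ has margin $\kappa/4$. Since $\delta_y$ is feasible, $M^*\ge1/2$.

Assume that $X^k=\{o,x_0,\dots,x_k\}$ with $k<n$. Define $\xi$ by giving $x_j$ the weight $\kappa2^{-j-1}$ for $1\le j\le k$, choosing the weight at $x_0$ so that $\xi(K)=b_{k+1}$, and placing the rest at $o$. The weight at $x_0$ exceeds $\kappa/4$. We have
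$$\xi(U_j)\le b_{k+1}-\kappa2^{-j-1}<b_j\quad(j\le k),\qquad\xi(U_j)=b_{k+1}\le b_j\quad(j>k).$$
So $\xi$ is feasible, with $M(\xi)=b_{k+1}<\kappa$.

Take $t=0$, and let $\mu$ be the unit mass at $U_{k+1}$. Then $s=1_{U_{k+1}}-m$ vanishes on $X^k$, and Lemma 3.4 gives an exact saddle point. The point $x_{k+1}$ minimizes $s$ on $X$, and $\psi^k(x_{k+1})=-1/b_{k+1}<-4$. Thus the run can continue by adding $x_{k+1}$. ∎

**Theorem 4.3.** *Let $\mathcal U$ be a family of open subsets of $X$ that leaves at least three points uncovered. The following statements are equivalent.*

*(a) $\mathcal U$ has finite elasticity.*

*(b) The termination statement of Theorem 4.1(i) holds for every problem (2.1) with this family that satisfies Conditions 2.1 and 2.2.*

*(c) The convergence statement of Theorem 4.1(ii) holds for every such problem.*

*Proof.* By Lemma 2.6 and Theorem 4.1, (a) implies (b) and (c). If (a) fails, then Lemma 4.2 with $n=\infty$ refutes both. ∎

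Some assumption on uncovered points is needed here. The complements of the single points of an infinite space have infinite elasticity. However, Condition 2.1(ii) forces $b_U>1$ for all but finitely many of them, so only finitely many can carry an exact multiplier.

The same obstruction can occur inside a single differentiable constraint. In the next theorem, all hypotheses of [15] hold except for the joint continuity of $\psi_1$.

**Theorem 4.4.** *For $0<\kappa\le1/4$, there is a one-parameter problem that satisfies Condition 2.1, has the single constraint $\Psi_1\le0$, and has the following properties.*

*(i) $\Psi_1$ is finite, convex and continuous. Its sensitivity function is bounded and separately continuous.*

*(ii) Every run without search, with exact saddle points and $\varepsilon,\delta_k\le1$, is infinite. All its designs have efficiency at most $2\kappa$.*

*Proof.* Let $K=\{x_1,x_2,\dots\}\cup\{x_\infty\}$ consist of a convergent sequence of distinct isolated points and its limit. Let $X$ consist of $K$ and two further isolated points $o,y$. Set $m=1$ on $K$, $m(o)=0$ and $m(y)=1/2$. With $\tau_j:=\kappa2^{-j-2}$ and $w_j:=\xi(\{x_j\})$, define
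$$F(\xi,p):=\sum_{j\ge1}\big(\tau_j(p_j-p_j^2/4)-p_jw_j\big),\qquad\Psi_1(\xi):=\xi(K)-\kappa+\max_pF(\xi,p).$$
The maximum is taken over all sequences $p\ge0$ with $\sum_jp_j\le1$. This set is compact in the product topology.

As a first step, we prove (i). The function $\Psi_1$ is convex as a maximum of affine functions. Since $F(\xi,\cdot)$ is continuous and strictly concave, it has a unique maximizer $p(\xi)$. We have $p_j(\xi)=0$ whenever $w_j\ge\tau_j$. So neither the maximum nor the maximizer changes if $w_j$ is replaced by $\min\{w_j,\tau_j\}$. After this replacement, $F$ is jointly continuous. Hence $\Psi_1$ and every $p_j(\cdot)$ are continuous.

Let $\xi_\alpha:=\xi+\alpha(\eta-\xi)$ and $d_j:=\eta(\{x_j\})-w_j$. Comparing the maximizers for $\xi$ and $\xi_\alpha$ gives
$$-\sum_jp_j(\xi)d_j\le\frac{\max F(\xi_\alpha,\cdot)-\max F(\xi,\cdot)}{\alpha}\le-\sum_jp_j(\xi_\alpha)d_j.$$
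By dominated convergence, the sensitivity function is therefore
$$\psi_1(\xi,x)=1_K(x)-\sum_jp_j(\xi)1_{\{x_j\}}(x)-\xi(K)+\sum_jp_j(\xi)\min\{w_j,\tau_j\}.$$
It is bounded and continuous in $\xi$. It is continuous in $x$ because $p_j(\xi)\to0$ as $j\to\infty$.

As a second step, we prove (ii). Let $X^0:=\{o,x_\infty\}$. Since $F\le\kappa/8$, the design on $X^0$ with weight $\kappa/2$ at $x_\infty$ is strictly feasible. Also, $\delta_y$ is feasible, so $M^*\ge1/2$.

Assume that $X^k=\{o,x_\infty,x_1,\dots,x_k\}$, and let $e_{k+1}$ be the unit vector. Every design on $X^k$ has $F(\xi,e_{k+1})=\frac34\tau_{k+1}$. So every feasible design on $X^k$ satisfies
$$M(\xi)=\xi(K)\le\kappa-\tfrac34\tau_{k+1}.$$
This bound is attained by taking $w_j=\tau_j$ for $j\le k$ and adjusting the weight at $x_\infty$. Indeed, for this design,
$$F(\xi,p)\le\tau_{k+1}\big(p_{k+1}-p_{k+1}^2/4\big)+\tfrac12\tau_{k+1}(1-p_{k+1})\le\tfrac34\tau_{k+1}.$$

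Consequently, every solution $\xi^k$ has $p(\xi^k)=e_{k+1}$. Thus
$$M(\xi^k)\psi^k=t+\mu1_{K\setminus\{x_{k+1}\}}-m$$
for some numbers $t,\mu$. This function is non-negative on $X^k$ and has $\xi^k$-integral zero, so it vanishes on the support of $\xi^k$. This forces $t=0$ and $\mu=1$. Its values are therefore $-1$ at $x_{k+1}$, $-1/2$ at $y$, and $0$ elsewhere. Since $M(\xi^k)<\kappa\le1/4$, the only $\delta_k$-approximate minimizer of $\psi^k$ is $x_{k+1}$, and the termination test fails. Assertion (ii) follows by induction. ∎

### 4.3 Sharp iteration bounds

By Lemma 4.2 with $\kappa=1/4$, a family of infinite height with three uncovered points admits arbitrarily long runs at a fixed accuracy and a fixed margin. We now treat finite height. A set $C\subset X$ is called a *$\rho$-cell* if
$$|\psi_0(\xi,x)-\psi_0(\xi,x')|\le\rho\qquad(\xi\in\Xi_0,\ x,x'\in C).$$
Under Condition 2.2, finitely many $\rho$-cells cover $X$ for every $\rho>0$.

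**Theorem 4.5.** *Consider a region problem satisfying Condition 2.1 in which $\mathcal U$ has height at most $h$ on $X\setminus X^0$. Let $\delta_k\le\delta$ and $\delta+\rho<\varepsilon$. Let $\Lambda>0$ bound $\sum_U\lambda_U^k$ in all non-terminal iterations; Lemma 3.3 provides such a bound. Then Algorithm 3.1 adds at most*
$$1+R+\dots+R^h,\qquad R:=\frac{\Lambda}{\varepsilon-\delta-\rho},\tag{4.2}$$
*points from any one $\rho$-cell.*

*Proof.* Every added point satisfies $\psi^k(x^k)<\delta-\varepsilon<0$. So the added points are distinct and lie outside $X^0$. If $x^k$ and $x^l$ are added points of the same cell and $k<l$, then $\psi^l(x^k)-\psi^l(x^l)>\varepsilon-\delta$. Therefore
$$\sum_{U:\ x^k\in U,\ x^l\notin U}\lambda_U^l>\varepsilon-\delta-\rho.\tag{4.3}$$

Let $A$ be a finite set of added points of the cell on which $\mathcal U$ has height at most $j$. We show by induction on $j$ that $|A|\le1+R+\dots+R^j$. We may assume $|A|\ge2$.

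Let $x^l$ be the point of $A$ that was added last, and sum (4.3) over the other points of $A$. This yields a region $U$ with
$$x^l\notin U\qquad\text{and}\qquad|A\cap U|>(|A|-1)/R.$$
Every chain in $A\cap U$, including a single point, can be extended by $x^l$ and $U$. Hence $j\ge1$, and the height on $A\cap U$ is at most $j-1$. The claim follows from $|A|\le1+R|A\cap U|$. ∎

**Theorem 4.6.** *Let $h\ge1$, let $q$ be a prime power, and put $n:=1+q+\dots+q^h$. Each of the following statements holds for a suitable one-parameter region problem on a finite design space, with $1\le m\le2$, $\sigma=1/2$ and height at most $h$ on $X\setminus X^0$. All saddle points are exact.*

*(i) Given $0<\delta<\varepsilon<2/(3q)$, every run with $\delta_k\le\delta$ adds exactly $n$ points, all from one $0$-cell. If $\varepsilon-\delta$ is close enough to $2/(3q)$, then $n$ is the integer part of (4.2) for a valid choice of $\Lambda$.*

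*(ii) Every run of the special algorithm with $\delta_k\le1/(5q)$ has $\Psi_0(\xi^k)-\Psi^*>1/(9q)$ for all $k<n$.*

*(iii) Given $\varepsilon<1/(4q)$, some run adds at least $qn$ points.*

*Proof.* Let $P=\{p_1,\dots,p_n\}$ be the $h$-dimensional projective space over $\mathbb F_q$. We use one counting fact: exactly $q^h$ hyperplanes miss a given point, and exactly $q^{h-1}$ of these contain any other given point.

(i) Let $X:=\{o,z\}\cup P$ and $X^0:=\{o,z\}$. Set $m(o)=1$, $m(z)=2$, and $m=1+1/q$ on $P$. Fix $\tau\in(0,1/4)$ and write $\tau':=\tau/(1-\tau)$. Let $\omega$ be the design with weight $1/2$ at $z$, weight $\tau^j$ at $p_j$, and the remaining weight at $o$. For every hyperplane $H$, impose
$$\xi(U_H)\le\omega(U_H),\qquad U_H:=H\cup\{z\}.$$
The design $\eta^0=\delta_o$ has margin $1/2$. In a chain $x_0,\dots,x_L$ outside $X^0$, the points $x_0,\dots,x_{L-1}$ are linearly independent and lie in one hyperplane. Hence $L\le h$.

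Suppose that $P\not\subset X^k$, and let $l$ be the least index with $p_l\notin X^k$. Let $(t,\mu)$ and $s$ belong to any saddle point, and write $M_k:=M(\xi^k)$. Since the bounds are given by $\omega$, Lemma 3.4 yields
$$M_k=t+\sum_H\mu_H\omega(U_H)=\int(s+m)\,d\omega.\tag{4.4}$$

For comparison, take $t'=1$ and put the mass $\mu'_H=q^{-h}$ on each hyperplane that misses $p_l$. By the counting fact, the corresponding function $s'$ equals $-1/q$ at $p_l$ and vanishes elsewhere. In particular, $s'\ge0$ on $X^k$. Lemma 3.4 and (4.4) now give
$$\int s\,d\omega\le\int s'\,d\omega=-\frac{\tau^l}{q}\qquad\text{and}\qquad M_k\le M(\omega)\le\frac32+\frac{\tau'}{q}.\tag{4.5}$$

The function $s$ is non-negative at $o,z,p_1,\dots,p_{l-1}$. From $s(o)\ge0$ we get $t\ge1$, and hence $s\ge-1/q$ on $P$. The points $p_j$ with $j>l$ have total $\omega$-weight at most $\tau^l\tau'$. So (4.5) implies
$$s(p_l)\le-\frac{1-\tau'}{q}.\tag{4.6}$$

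For small enough $\tau$, (4.5) and (4.6) give $\psi^k(p_l)<-\varepsilon$. No run can therefore terminate before it has added all of $P$. Each iteration adds a new point, and the run terminates once $X^k=X$.

It remains to compare $n$ with (4.2). By (4.4), $1+\frac12\sum_H\mu_H\le M_k$. Thus, in all non-terminal iterations,
$$\sum_H\lambda_H^k\le2-\frac{2}{M_k}\le2-\frac{2}{3/2+\tau'}=:\Lambda.$$
As $\tau\to0$, this bound tends to $2/3$. The set $P$ is a $0$-cell, and $R=\Lambda/(\varepsilon-\delta)$ is arbitrarily close to $q$ when $\tau$ is small and $\varepsilon-\delta$ is close to $2/(3q)$. Then (4.2) lies in $[n,n+1)$.

(ii) Take $\tau'=1/16$ in the above problem, and add an uncovered point $y$ with $m(y)=1+1/(2q)$ and $\omega(\{y\})=0$. The height bound is unchanged. As long as $y\notin X^k$ and $P\not\subset X^k$, the estimates (4.5) and (4.6) remain valid. Since $s(y)\ge-1/(2q)$ and $M_k\le2$, they give
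$$\psi^k(y)-\psi^k(p_l)\ge\frac{7}{32q}>\delta_k.$$
So $y$ is not added before all of $P$. The design $(\delta_z+\delta_y)/2$ is feasible and has information $M':=3/2+1/(4q)\le13/8$. For $k<n$, we conclude that
$$\Psi_0(\xi^k)-\Psi^*\ge\log\frac{M'}{M_k}\ge\frac{M'-M_k}{M'}\ge\frac{3}{26q}>\frac1{9q}.$$

(iii) Let $X:=\{z,o_0,\dots,o_q\}\cup(P\times\{1,\dots,q\})$ and $X^0:=\{z,o_0\}$. With $a:=1/(2q)$, set $m(z)=2$ and $m(o_j)=m(p,j)=1+ja$. The regions are the sets $\{z\}\cup(H\times\{1,\dots,q\})$, each with bound $1/2$. The design $\delta_{o_0}$ has margin $1/2$, and the height bound follows as before by projecting to $P$.

The run consists of phases $j=1,\dots,q$. Phase $j$ adds the $n$ points
$$(p_1,j),\ \dots,\ (p_{n-1},j),\ o_j$$
in this order. Before the $l$-th addition, take $\xi=(\delta_z+\delta_{o_{j-1}})/2$ and $t=1+(j-1)a$, and put the mass $\mu_H=(2-t)q^{-h}$ on each hyperplane that misses $p_l$.

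Then $s(z)=0$, and $s\ge0$ wherever $m\le t$. For $p\ne p_l$, we have $s(p,j)=(2-t)/q-a\ge0$. Hence $s\ge0$ on the current discretization. Also, $t+\frac12(2-t)=M(\xi)$, so Lemma 3.4 gives an exact saddle point.

Finally, $s(p_l,j)=s(o_j)=-a$. So the next point of the phase has sensitivity at most $-1/(4q)<-\varepsilon$, and the search routine may return it. ∎

**Corollary 4.7.** *Let $h\ge1$, $0<\varepsilon<1/8$ and $\delta_k\le\varepsilon/4$. Consider the one-parameter region problems with $1\le m\le2$, $\sigma=1/2$ and height at most $h$ on $X\setminus X^0$. The largest number $T_h(\varepsilon)$ of points added in a run of the general algorithm on such a problem satisfies*
$$(8\varepsilon)^{-(h+1)}\le T_h(\varepsilon)\le\lceil4/\varepsilon\rceil\sum_{j=0}^h(8/\varepsilon)^j.$$

*Proof.* Since $M\ge1$, subdividing the range of $m$ covers $X$ by $\lceil4/\varepsilon\rceil$ cells with $\rho=\varepsilon/4$. By Lemma 3.3, we can take $\Lambda=4$. The upper bound then follows from Theorem 4.5. For the lower bound, apply Theorem 4.6(iii) with a power of two $q$ in $[1/(8\varepsilon),1/(4\varepsilon))$. ∎

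For runs without search, our results place the worst-case exponent between $h$ and $h+1$ but do not determine it. For models with several parameters, we do not claim that the factor given by the number of cells is sharp.

### 4.4 Other algorithms based on sensitivity minimization

We finally ask which region families can be handled if the algorithm is changed. The following scheme alternates between restricting the design space and restricting the set of constraints.

**Algorithm 4.8.** The input consists of a region problem, $X^0$ and $\varepsilon\in(0,1]$. For $k=0,1,\dots$, perform the following steps.

1. Compute $(\xi^k,\lambda^k)$ as in Step 1 of Algorithm 3.1, with $\zeta_k=\varepsilon/4$.
2. Keep only the finitely many regions that carry a positive entry in one of $\lambda^0,\dots,\lambda^k$. Use the general algorithm to compute a finitely supported $\varepsilon/4$-optimal design $\nu^k$ for this relaxed problem on $X$.
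3. If $\Psi_0(\xi^k)\le\Psi_0(\nu^k)+3\varepsilon/4$, return $\xi^k$. Otherwise set $X^{k+1}:=X^k\cup\operatorname{supp}\nu^k$.

**Theorem 4.9.** *(i) If $\mathcal U$ has no ladder, then Algorithm 4.8 terminates at an $\varepsilon$-optimal design for every region problem satisfying Conditions 2.1 and 2.2.*

*(ii) Suppose that $\mathcal U$ has a ladder and leaves two points uncovered, and let $0<\kappa\le1/4$. Then there is a one-parameter region problem on a compact subset of $X$, with regions taken from $\mathcal U$, that satisfies Conditions 2.1 and 2.2 and has the following property.*

*Let $Y$ consist of $X^0$ and all exact minimizers of Lagrangian sensitivity functions, for all designs in $\operatorname{dom}\Psi_0$ and all finitely supported multipliers. Then every feasible design supported on a finite subset of $Y$ has efficiency at most $2\kappa$.*

*Proof.* (i) Step 2 terminates by Theorem 4.1 and gives $\Psi_0(\nu^k)\le\Psi^*+\varepsilon/4$. So any returned design is $\varepsilon$-optimal. We assume that the algorithm does not terminate and construct a ladder.

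As a first step, we find a triangular pattern of designs and regions. The sequence $\Psi_0(\xi^k)$ converges, so after discarding finitely many indices it varies by at most $\varepsilon/4$. For $k<l$, the design $\nu^k$ is supported on $X^l$. Hence (3.2) gives
$$\sum_U\lambda_U^l\big(\nu^k(U)-b_U\big)\ge\Psi_0(\xi^l)-\varepsilon/4-\Psi_0(\nu^k)\ge\varepsilon/4.$$

Let $\Lambda$ bound the multiplier masses, and put $\gamma:=\varepsilon/(8\Lambda)$. Draw $U$ with probability proportional to $\lambda_U^l$. The random variable $\nu^k(U)-b_U$ is at most $1$ and has mean at least $2\gamma$. So it is at least $\gamma$ with probability at least $\gamma$.

We apply Lemma 2.3, drop the first selected index and renumber. This gives regions $U_l$ in the support of $\lambda^l$ such that
$$\nu^k(U_l)\ge b_{U_l}+\gamma\quad(k<l),\qquad\nu^k(U_l)\le b_{U_l}\quad(k\ge l).\tag{4.7}$$
The second inequality holds by Step 2.

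As a second step, we pass from designs to points. The bounds $b_{U_l}$ lie in $[0,1]$. Along a further subsequence, they are all within $\gamma/2$ of each other, and $1_{U_l}$ converges pointwise on the countable set $\bigcup_k\operatorname{supp}\nu^k$. Let $V$ be the subset on which the limit is $1$. By (4.7), $\nu^l(V)\ge\inf_jb_{U_j}+\gamma$, and therefore
$$\nu^l(V\setminus U_k)\ge\gamma/2\qquad(k<l).$$

Apply Lemma 2.3 to $A_l:=\{k<l:x\in V\setminus U_k\}$, where $x$ is drawn from $\nu^l$. We obtain a subsequence of regions such that no finitely many of them cover $V$. On the other hand, every finite subset of $V$ lies in all but finitely many of them.

We can now start with any $x_0\in V$ and choose alternately a region that contains all previous points and a point of $V$ outside all previous regions. This produces a ladder, a contradiction.

(ii) Pass to a ladder $(x_k)$, $(U_l)$ with $x_k\to x_\infty$. Since the regions are open, $x_\infty$ lies in none of the $U_l$. Choose an uncovered point $o\ne x_\infty$, and take $\{o,x_\infty,x_0,x_1,\dots\}$ as the design space. Set
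$$m(o)=0,\qquad m(x_\infty)=\tfrac12,\qquad m(x_k)=\tfrac12+2^{-k-1}.$$
Impose only the constraints $\xi(U_l)\le\kappa$, and let $X^0:=\{o,x_0\}$. Weight $\kappa/2$ at $x_0$ gives the margin $\kappa/2$.

Given a finitely supported multiplier, the point $x_k$ lies outside all regions in its support when $k$ is large. It then has a strictly smaller sensitivity than $x_\infty$. So $x_\infty\notin Y$. Every finite subset of $Y\setminus\{o\}$ therefore lies in some $U_l$, and the designs in question have $M\le\kappa$. But $\delta_{x_\infty}$ is feasible and has $M=1/2$. ∎

## 5 Application examples

In this section, we apply the results to three kinds of constraints.

**Example 5.1** (Qualitative factors). Let $X=L_1\times\dots\times L_r\times Z$, with finite level sets $L_i$ and a compact metric space $Z$. Let $\mathcal U$ consist of all sets obtained by fixing the levels of some of the $r$ factors. Along a chain, the set of factors on which $x_0,\dots,x_l$ agree becomes strictly smaller in every step. So the height is at most $r$. Theorem 4.5 applies with $h=r$, however many levels and quotas there are. ◀

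**Example 5.2** (Exceedance constraints). Example 5.2 of [15] limits the weight above one threshold. Consider instead the model $f(x,\theta)=\theta x$ on $[0,1]$, with $X^0=\{0,1\}$ and the constraints
$$\xi\big((t_l,1]\big)\le\kappa(1-2^{-l}),\qquad t_l:=\tfrac12+2^{-l-1}\qquad(l\ge1),$$
where $0<\kappa<1/4$. Conditions 2.1 and 2.2 hold with $\sigma=\kappa/4$.

For every finitely supported multiplier, the sensitivity function is strictly decreasing on some interval $[0,t_l]$. So all its local minimizers lie in $(1/2,1]$. Any feasible design on $X^0$ and finitely many such points has $M\le\kappa$. However, $\delta_{1/2}$ is feasible and has $M=1/4$. Even adding all local minimizers in every iteration therefore gives an efficiency of at most $4\kappa$. ◀

**Example 5.3** (Closeness to a reference design). Keep the model and the set $X^0$ of Example 5.2. For $0<\kappa<1/72$, put $c:=(1-\kappa)/2$ and $a_j:=1-2^{-j-1}$, and let
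$$\omega:=c\,\delta_0+c\,\delta_{1/2}+\kappa\sum_{j\ge1}2^{-j}\delta_{a_j}.$$
The triangular discrimination between $\xi$ and $\omega$ equals $2-4A(\xi)$, where
$$A(\xi):=\sum_a\frac{w_a\omega_a}{w_a+\omega_a}.$$
The sum runs over the atoms of $\omega$, and $w_a$, $\omega_a$ are their weights under $\xi$ and $\omega$. With $\varphi(w):=wc/(w+c)$, we bound this divergence by the single constraint
$$\Psi_1(\xi):=\varphi(1-2\kappa)-A(\xi)\le0.$$

Each term of $A$ is at most $\omega_a$ and is a concave, increasing, 1-Lipschitz function of the upper semicontinuous weight $w_a$. So $\Psi_1$ is convex and lower semicontinuous, and it can be differentiated term by term. Up to an additive constant, its sensitivity function is $-\omega_a^2/(w_a+\omega_a)^2$ at the atoms and $0$ elsewhere. In particular, it is bounded. The design $(1-\kappa)\delta_0+\kappa\delta_1$ is strictly feasible, so Condition 2.1 holds.

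All atoms outside $X^k$ have the same constraint sensitivity. As long as $1/2\notin X^k$, comparison with $a_j$ for large $j$ therefore gives
$$\psi^k(1/2)-\inf_X\psi^k\ge\frac{3}{4M(\xi^k)}\ge\frac34.$$
So no run of the special algorithm with $\delta_k<3/4$ ever adds the point $1/2$.

A feasible design without weight at $1/2$ satisfies $\varphi(w_0)+\kappa\ge\varphi(1-2\kappa)$. Since $\varphi'\ge1/16$ on $[0,1]$, this gives $w_0\ge1-18\kappa$ and hence $M\le18\kappa$. But $\delta_{1/2}$ is feasible and has $M=1/4$. Thus every design of every such run has efficiency at most $72\kappa$. ◀
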